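# Optimal Learning Rates for Zipf Sources with Fading Memory via Two-Sided Alphabet Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the expected log-loss redundancy for a class of sources that have both an infinite alphabet and infinite memory. Their conditional probabilities lie within constant factors of a Zipf law, with the symbols listed in a known order, and their memory fades exponentially. Each source has two exponents $\beta<\gamma<1$, defined through its Rényi entropy rates. We give a polynomial-time predictor that decomposes both the predicted symbol and the context symbols into binary decisions, and that has redundancy $O(n^\beta)$ without knowing any parameter of the source. Any predictor has redundancy $\Omega(n^\beta)$ on almost every random perturbation of any given source. On almost every such perturbation, multi-alphabet context tree weighting and its decomposed version have redundancy at least $n^{\gamma-o(1)}$, whatever decomposition tree and count-based zero-order estimators they use. Under mild conditions, the same holds when only the contexts are decomposed. The exponent $\gamma$ is exact.

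## 1. Introduction

Data such as text confront a sequential predictor with two difficulties at once. The alphabet is large and most symbols are rare. Also, the next symbol depends on a past of no fixed length. Each difficulty has a substantial theory, but much less is known about their interaction.

A standard response to the second difficulty is *context tree weighting* (CTW), due to Willems et al. (1995). A standard response to the first is *alphabet decomposition*: the next symbol is identified through a tree of binary questions, each with its own predictor (Tjalkens et al., 1994; Volf, 2002). Begleiter and El-Yaniv (2006) named the combination DECO. They proved a redundancy bound for it that improves on the classical bound for multi-alphabet CTW (multi-CTW), and they examined experimentally whether other trees or other zero-order estimators do better.

For a fixed tree source, the two bounds have the same leading term. This leaves open whether decomposition can change the *rate* of learning. We study sources with a Zipf alphabet and exponentially fading memory (Definition 1), and we ask three questions. (1) What is the best possible rate? (2) Can DECO or multi-CTW reach it, given the right tree and estimator? (3) Can any efficient algorithm reach it?

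Our main result is that the best rate is $\Theta(n^\beta)$, for an explicit exponent $\beta$ of the source. A single algorithm achieves $O(n^\beta)$ on every source in the class (Theorem 9). It applies the decomposition to the context symbols as well as to the predicted symbol. No predictor does better on typical sources, meaning almost all random perturbations of any given source (Theorem 12). On typical sources, schemes that decompose at most one side (Definition 13) are limited to a strictly larger exponent $\gamma$ (Theorem 17 and Proposition 19). For DECO this holds even if the tree is chosen after seeing the data. Table 1 summarizes the results.

| | Context symbols whole | Context symbols decomposed |
|---|---|---|
| **Next symbol whole** | $\gamma$ (multi-CTW) | $\gamma$ |
| **Next symbol decomposed** | $\gamma$ (DECO) | $\beta$ (optimal among all predictors) |

Table 1: The best redundancy exponent on typical sources. The upper right entry uses the conditions of Definition 13(b).

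The reason for the gap is simple. A weak dependence on a distant symbol can be detected only if that symbol and the predicted symbol are both frequent. A two-sided scheme can isolate such pairs. A one-sided scheme that tries to exploit them must also restart its statistics for a long tail of rare symbols.

We first fix notation. The alphabet is $\Sigma=\{1,2,\dots\}$. A *past* is a left-infinite sequence $x$ over $\Sigma$, and $xw$ is $x$ followed by the word $w$. A source is a kernel $g(\sigma|x)$, and $P$ is the law of the sequence $X_1^n$ that it generates from the initial past $\mathbf o=\cdots111$. A predictor is a probability or sub-probability distribution $Q$ on $\Sigma^n$. Its *redundancy* is
$$R_n(Q,g)=\mathbb E\ln\frac{P(X_1^n)}{Q(X_1^n)}.$$
Positive constants $c,C$ may change from line to line. They depend only on the parameters $\alpha,\rho,K,\varepsilon$ introduced below.

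## 2. Preliminaries

We define the sources, then the two exponents, and finally the decomposition schemes. Earlier work is discussed in Section 6.

### 2.1 Zipf Sources with Fading Memory

**Definition 1** *Let $\alpha,\rho\in(0,1)$ and $K\ge1$. A kernel $g$ is an $(\alpha,\rho)$-source with constant $K$ if, for all $\sigma,x,x'$:*

*(Z) $K^{-1}\sigma^{-1/\alpha}\le g(\sigma|x)\le K\sigma^{-1/\alpha}$;*

*(M) $|\ln g(\sigma|x)-\ln g(\sigma|x')|\le K\rho^d$ whenever $x$ and $x'$ share their last $d\ge0$ symbols.*

Condition (Z) assumes that the symbols are listed in approximate order of frequency. This is the kind of information that a Huffman decomposition uses.

Let $P_x(w)$ be the probability that $w$ follows the past $x$, and let $p(w)=\sup_xP_x(w)$. With $B=e^{K/(1-\rho)}$, condition (M) gives
$$p(w)/B\le P_x(w)\le p(w),\qquad p(u)p(w)/B\le p(uw)\le p(u)p(w).\tag{1}$$

**Remark 2** *By (1), any other initial past, fixed or random, changes $P$ by a factor of at most $B$. The negative part of $\ln(P/Q)$ has mean at most one, so $R_n+1$ changes by a bounded factor. Our rates therefore also apply to stationary sources.*

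A predictor can be tailored to one source, so a general lower bound must allow exceptions. We measure them as follows.

**Definition 3** *Fix any $(\alpha,\rho)$-source $g_0$ and any $\varepsilon\in(0,1]$. For each word $w$ and symbol $\sigma$, let $\xi(w,\sigma)$ be uniform on $[-1,1]$, independently. Writing $x[d]$ for the last $d$ symbols of $x$, set*
$$g_\xi(\sigma|x)\ \propto\ g_0(\sigma|x)\exp\Big(\varepsilon\sum_{d\ge0}\rho^d\,\xi(x[d],\sigma)\Big).$$
*A statement holds for typical sources if, for every $g_0$ and $\varepsilon$, it holds for $g_\xi$ for almost every $\xi$.*

All the $g_\xi$ are $(\alpha,\rho)$-sources with a common constant, which we again call $K$. We call $|w|$ the *depth* of the coefficient $\xi(w,\sigma)$.

### 2.2 Two Exponents

For $z\in(\alpha,1]$ let $Z_d(z)=\sum_{|w|=d}p(w)^z$. This is finite, and (1) gives $Z_dZ_e/B\le Z_{d+e}\le Z_dZ_e$. By Fekete's lemma, $\Psi(z)=\lim_d d^{-1}\ln Z_d(z)$ exists and
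$$e^{d\Psi(z)}\le Z_d(z)\le Be^{d\Psi(z)}.\tag{2}$$
Hence $\Psi$ is continuous and non-increasing, with $\Psi(1)=0$. Since $Z_1(z)\ge\alpha/(K(z-\alpha))$, it tends to infinity as $z\downarrow\alpha$.

**Definition 4** *Let $r=2\ln(1/\rho)$. The exponents $\beta=\beta(g)$ and $\gamma=\gamma(g)$ are the unique solutions in $(\alpha,1)$ of*
$$\Psi(\beta)=r\beta,\qquad\Psi(\gamma)=r\,\frac{\gamma-\alpha}{1-\alpha}.$$

Since $(z-\alpha)/(1-\alpha)<z$ for $z<1$, we have $\alpha<\beta<\gamma<1$. Also $Z_1(\beta)\le Be^r$, so $\beta-\alpha\ge c$. In terms of the Rényi entropy rate $h_z=\Psi(z)/(1-z)$,
$$\frac1{1-\beta}=1+\frac{h_\beta}r,\qquad\frac1{1-\gamma}=\frac1{1-\alpha}+\frac{h_\gamma}r.$$

The exponents govern how many words are heavy under the two weights
$$\varphi(w)=p(w)\rho^{2|w|},\qquad\chi(w)=p(w)\rho^{2|w|/(1-\alpha)}.$$
Let $\nu$ be either $\varphi^\beta$ or $p^\alpha\chi^{\gamma-\alpha}$. Then $\nu$ satisfies the second pair of inequalities in (1). By (2), $1\le\sum_{|w|=d}\nu(w)\le B$ for every $d$.

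An *antichain* is a set of words none of which is a suffix of another. For a finite, nonempty, suffix-closed set $W$, let $\partial W=\{aw\notin W:w\in W,\ a\in\Sigma\}$. Extending all words to the left, up to a common length, gives
$$\sum_{w\in\mathcal A}\nu(w)\le B^2,\qquad\sum_{u\in\partial W}\nu(u)\ge1/B,\tag{3}$$
where $\mathcal A$ is any antichain of bounded length. We also use the elementary estimate
$$\sum_{a\ge1}\min\{1,Kma^{-1/\alpha}\}^z\le Cm^\alpha\qquad(m\ge1,\ \beta\le z\le1).\tag{4}$$

**Lemma 5** *For $y\ge1$ we have $\sum_{w:\,y\varphi(w)\ge1}(y\varphi(w))^\alpha\le Cy^\beta$. Moreover, there is an antichain of at least $cy^\beta$ words with $y\varphi(w)\ge1$.*

**Proof** The words with $\rho^{2j+2}<\varphi(w)\le\rho^{2j}$ form an antichain of length at most $j$, which we call a shell. By (3), this shell has at most $C\rho^{-2j\beta}$ members. Summing over shells and using $\beta>\alpha$, we get for every $M\ge1$
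$$\sum_{w:\,y\varphi(w)\ge M}(y\varphi(w))^\alpha\le Cy^\beta M^{\alpha-\beta}.\tag{5}$$
The case $M=1$ is the first claim.

Let $W=\{w:y\varphi(w)\ge1\}$. If $aw\in\partial W$, then $y\varphi(aw)\le\min\{1,Ky\varphi(w)a^{-1/\alpha}\}$. So (3) and (4) give $\sum_{w\in W}(y\varphi(w))^\alpha\ge cy^\beta$. By (5), for a large constant $M$, at least half of this sum comes from words with $1\le y\varphi(w)<M$. There are therefore at least $cy^\beta$ such words. They lie in a bounded number of shells, and we keep those in the most populated one. ∎

**Lemma 6** *For $y\ge2$, the sum $\Gamma(y)=\sum_{w:\,y\chi(w)\ge1}(yp(w))^\alpha$ satisfies $cy^\gamma/\ln y\le\Gamma(y)\le Cy^\gamma\ln y$.*

**Proof** Take $\nu=p^\alpha\chi^{\gamma-\alpha}$ and $W=\{w:y\chi(w)\ge1\}$. Each $w\in W$ has length at most $C\ln y$ and contributes at most $y^\gamma\nu(w)$. This gives the upper bound. For $aw\in\partial W$,
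$$\nu(aw)\le Ka^{-1}p(w)^\alpha\min\{1/y,Ka^{-1/\alpha}\}^{\gamma-\alpha}.$$
The sum of the right side over $a$ is at most $Cp(w)^\alpha y^{\alpha-\gamma}\ln y$. The lower bound now follows from (3). ∎

### 2.3 Decomposing Symbols and Contexts

A *decomposition tree* is a rooted tree, of any arity, whose leaves are the symbols. We identify a node with the set of symbols below it. The tree is *flat* if all symbols are children of the root.

A decomposition tree $U$ induces a tree of *cells*. For a word $s$ and an internal node $V$ of $U$, the cell $(V,s)$ consists of the pasts ending in $as$ for some $a\in V$. Its *order* is $|s|$, and we write $[s]=(\Sigma,s)$. The children of $(V,s)$ are the cells $(V',s)$ for internal children $V'$ of $V$, and the cells $[as]$ for leaf children $a$. A *pruning* is a set of cells that partitions the pasts. When $U$ is flat, prunings are the usual suffix sets of tree sources.

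**Definition 7** *A scheme consists of a decomposition tree $T$ for the next symbol and a decomposition tree $U$ for the contexts. Each internal node $v$ of $T$ has a prior over prunings and a zero-order estimator $e_v$. The estimator is an arbitrary map from vectors of counts of the children of $v$ to distributions on these children.*

*Node $v$ is visited when the next symbol lies in $v$, and it must then predict which child contains that symbol. Given a pruning, it applies $e_v$ to the counts collected in the cell containing the current past. Let $Q_v$ be the prior average, over prunings, of the resulting probability of all outcomes at $v$. The scheme's predictor is $Q=\prod_vQ_v$.*

Multi-CTW has $T$ and $U$ flat. DECO has $T$ binary and $U$ flat.

The *CTW prior* stops at each cell independently with probability $1/2$, and always stops at order $D$. We take $D=\lceil\ln^2n\rceil$. Under this prior, competing with a pruning costs at most $\ln2$ for each visited cell in or above it, because unvisited cells contribute a factor of one. On $N\ge1$ bits, the KT estimator (Krichevsky and Trofimov, 1981) loses at most $\frac12\ln N+\ln2$ against any fixed Bernoulli parameter (Willems et al., 1995).

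We use one specific binary tree $E$, that of the code of Elias (1975). For $j\ge0$, its node $v_j=\{\sigma\ge2^j\}$ has as children the block $[2^j,2^{j+1})$ and $v_{j+1}$. Each block is halved repeatedly down to single symbols. Symbol $\sigma$ thus has depth $2\lfloor\log_2\sigma\rfloor+1$, which has bounded mean by (Z).

*Level $j$* consists of $v_j$ and the internal nodes of block $j$, so it has $2^j$ nodes. Put $h_v=\log_2|v|$ for a node of a block, and $h_{v_j}=0$. Then
$$\sum_{v\text{ in level }j}(1+h_v)\le C2^j,\qquad g(v_j|x)\le C2^{j(1-1/\alpha)}.\tag{6}$$
Let $\theta_v(x)$ be the conditional probability of the first child of $v$, given $v$ and the past $x$. By (Z), $\theta_v(x)\in[c_0,1-c_0]$ for a constant $c_0>0$. By (M), $\theta_v$ varies by at most $C\rho^d$ within a cell of order $d$.

## 3. Redundancy Bounds for Two-Sided Decompositions

Let BIDECO be the scheme with $T=U=E$, CTW priors and KT estimators. It pays order $\ln n$ for each parameter. We also define a variant, BIDECO$^+$, which removes this factor by letting each cell inherit an approximate parameter from its parent. Neither algorithm depends on $\alpha$, $\rho$, $K$ or $g$.

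A *state* is a pair $\omega=(k,i)$ of integers with $1\le k\le\lceil\log_2n\rceil$ and $0<i<2^k$. It represents the parameter $\vartheta_\omega=i2^{-k}$. Define transition probabilities by
$$\Pi(\omega,\omega')\ \propto\ 2^{-|k-k'|}\big(1+|i'-2^{k'}\vartheta_\omega|\big)^{-2}.$$
The normalizing sums are bounded by an absolute constant.

Fix a node $v$ of $E$, and let $a_I,b_I$ count its two outcomes in the cell $I$. BIDECO$^+$ computes
$$M_I(\omega)=\tfrac12\vartheta_\omega^{a_I}(1-\vartheta_\omega)^{b_I}+\tfrac12\prod_{I'\text{ child of }I}\ \sum_{\omega'}\Pi(\omega,\omega')M_{I'}(\omega'),\tag{7}$$
with $M_I(\omega)=\vartheta_\omega^{a_I}(1-\vartheta_\omega)^{b_I}$ at order $D$. It sets $Q_v=\sum_\omega\Pi((1,1),\omega)M_{\mathrm{root}}(\omega)$ and $Q=\prod_vQ_v$. Each $Q_v$ is a Bayesian mixture, so $Q$ is a sequential predictor.

Unvisited cells have $M_I=1$, and a new symbol affects one path of cells at each visited node. BIDECO therefore takes $O(\ln^2n)$ expected arithmetic operations per symbol. There are $O(n)$ states, so BIDECO$^+$ takes $O(n^2\ln^2n)$.

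The next lemma constructs the prunings with which these algorithms will compete. Let $L=2+(\ln n)/r$.

**Lemma 8** *For $1\le y\le n$ there is a pruning $S(y)$ of the cells of $E$, of size at most $Cy^\beta$ and order at most $L-1$, with the following property. If $d_t$ is the order of the cell containing the past at time $t>L$, then $\mathbb E\rho^{2d_t}\le Cy^{\beta-1}$.*

**Proof** For each $s$ with $y\varphi(s)\ge1$, let $i(s)$ be the least integer $i$ with $2^i>(Ky\varphi(s))^\alpha$. Declare $(V,s)$ internal if the level of $V$ is less than $i(s)$. This set of cells is closed under taking parents, since $y\varphi(as)\ge1$ implies $y\varphi(s)\ge1$ and $a<2^{i(s)}$. It has at most $\sum_s2^{i(s)}\le Cy^\beta$ members, by Lemma 5. Let $S(y)$ be the leaves of the resulting binary tree.

There are two kinds of leaves. The first are the cells $[as]$ with $a<2^{i(s)}$ and $\varphi(as)<1/y$. Each contributes at most $1/y$ to $\mathbb E\rho^{2d_t}$. The second are the cells $(v_{i(s)},s)$, which pool all the rare extensions of $s$. Such a cell contributes at most
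$$C\varphi(s)2^{i(s)(1-1/\alpha)}\le C2^{i(s)}/y.$$
The total is at most $Cy^{-1}\sum_s2^{i(s)}\le Cy^{\beta-1}$. ∎

For $y<1$, let $S(y)$ consist of the root cell alone. The bound on $\mathbb E\rho^{2d_t}$ still holds.

**Theorem 9** *For every $(\alpha,\rho)$-source $g$, every initial past, and every $n\ge2$,*
$$R_n(\mathrm{BIDECO}^+,g)\le Cn^{\beta(g)},\qquad R_n(\mathrm{BIDECO},g)\le Cn^{\beta(g)}\ln n.$$

**Proof** Every binary prediction is at least $1/(2n)$, so small $n$ can be absorbed into $C$. We compare both algorithms with a fixed source $\hat P$.

At each node of level $j$, the source $\hat P$ uses the pruning $S(y_j)$, where $y_j=n2^{-j/\alpha}$. Choose a past $x_I$ in every cell $I$. If $I$ has order $d$, give it at node $v$ the state nearest to $\theta_v(x_I)$ among those with precision
$$k=\min\big\{\lceil\log_2n\rceil,\ k_0+h_v+\lceil d\log_2(1/\rho)\rceil\big\}.$$
Here $k_0$ is a constant with $2^{-k_0}\le c_0/2$. We will use twice that
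$$\sum_{j\ge0}2^jy_j^\beta=n^\beta\sum_{j\ge0}2^{j(1-\beta/\alpha)}\le Cn^\beta.\tag{8}$$

*The loss of $\hat P$ against $P$.* Suppose that the past $x$ lies in a cell $I\in S(y_j)$ of order $d$. All parameters are bounded away from $0$ and $1$. So the contribution of level $j$ to the one-step divergence is at most
$$C\sum_{v\text{ in level }j}g(v|x)\Big[(\theta_v(x)-\theta_v(x_I))^2+4^{-h_v}\rho^{2d}+n^{-2}\Big].$$

Consider the first term in brackets. At $v_j$ it is at most $C\rho^{2d}$. By Pinsker's inequality and the chain rule, its weighted sum over the block is at most $g(v_j|x)$ times the divergence between $g(\cdot|x)$ and $g(\cdot|x_I)$, both conditioned on the block. The likelihood ratio of these two distributions lies within $e^{\pm2K\rho^d}$, so that divergence is at most $C\rho^{2d}$.

For the other terms, note that block nodes with equal $h_v$ are disjoint. By (6), level $j$ contributes at most
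$$C2^{j(1-1/\alpha)}\big(\rho^{2d}+(j+1)n^{-2}\big).$$
We sum over times and levels, using Lemma 8 for $t>L$. Together with (8), this gives
$$\mathbb E\ln(P/\hat P)\le CL+C\sum_j2^jy_j^\beta\le Cn^\beta.$$

*The loss of $Q$ against $\hat P$.* Consider BIDECO$^+$ at node $v$. Let $\omega=(k,i)$ and $\omega'=(k',i')$ be the states of a cell of order $d$ and of one of its children. Then $0\le k'-k\le C$, and
$$|i'-2^{k'}\vartheta_\omega|\le2^{k'}\big(C\rho^d+2^{-k}+2^{-k'}\big)\le C2^{h_v}.$$
Hence $-\ln\Pi(\omega,\omega')\le C(1+h_v)$. The same bound holds for the transition into the root state.

Keeping only the corresponding term in (7), node $v$ loses at most $C(1+h_v)|S(y_j)|$ against $\hat P$. It loses nothing if it is never visited. By (6), Lemma 8 and (8), the levels with $y_j\ge1$ lose at most $Cn^\beta$ in total. The other levels have $|S(y_j)|=1$. Counting visits, their expected loss is at most
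$$Cn\sum_{j:\,2^j>n^\alpha}(j+1)^22^{j(1-1/\alpha)}\le Cn^\alpha\ln^2n\le Cn^\beta.$$
For BIDECO the same argument applies, with the cost $C(1+h_v)$ per cell replaced by $C\ln n$. ∎

**Remark 10** *The horizon need not be known. The theorem holds for every initial past, so we can restart with doubled horizons, and the bounds sum geometrically.*

## 4. A Lower Bound for All Predictors

We show that the data reveal order $n^\beta$ independent coefficients of a typical source, and that every predictor must pay for them. We first need frequent words to occur often.

**Lemma 11** *There is a constant $c_1>0$ with the following property. Let $w$ be a nonempty word, and let $\ell\ge2|w|$ satisfy $\ell p(w)\ge1$. From any past, with probability at least $c_1$, the next $\ell$ symbols contain at least $c_1\ell p(w)$ occurrences of $w$.*

**Proof** Let $Y$ be the number of occurrences. By (1), $\ell p(w)/(2B)\le\mathbb EY\le\ell p(w)$. By (Z), $g(\sigma|x)\le1-c$ for all $\sigma$ and $x$. Given an occurrence, another one $k$ positions later has probability at most $(1-c)^k$ if $k<|w|$, and at most $p(w)$ otherwise. Thus $\mathbb EY^2\le C(\ell p(w))^2$, and the Paley–Zygmund inequality applies. ∎

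We must select the relevant words without looking at their coefficients. Let $d_0=\lceil\sqrt{\ln n}\rceil$. Define $p',\varphi',\chi'$ from the source obtained by setting all coefficients of depth at least $d_0$ to zero. This changes $\ln g_\xi$ by $O(\rho^{d_0})$. So for large $n$, uniformly in $\xi$,
$$\tfrac12\le p'(w)/p(w)\le2\qquad\text{whenever }|w|\le\ln^2n.\tag{9}$$

**Theorem 12** *Let $(Q_n)$ be any sequence of predictors. For typical sources $g$, we have $R_n(Q_n,g)\ge cn^{\beta(g)}$ for all sufficiently large $n$.*

**Proof** Let $M$ be a large constant, chosen below. Let $\mathcal A$ be a largest antichain among the words with $|w|\ge d_0$ and $n\varphi'(w)\ge M$, with ties broken by a fixed rule. It depends only on coefficients of depth less than $d_0$.

Apply Lemma 5 with $y=n/(2M)$. With $z=(\alpha+\beta)/2$, the antichain it provides has at most $n^z\sum_{d<d_0}Z_d(z)=o(n^\beta)$ words shorter than $d_0$. By (9), it follows that $|\mathcal A|\ge cn^\beta$ for every $\xi$ and all large $n$.

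Condition on all coefficients except $\zeta_w=\xi(w,1)$ for $w\in\mathcal A$. We construct an estimate of each $\zeta_w$.

Suppose that the past at time $t$ ends in $w$. No other member of $\mathcal A$ is a suffix of this past. So the probability that $X_t=1$ equals $f_t(\zeta_w)$, for a function $f_t$ determined by the past and the conditioning. On $[-1,1]$,
$$f_t'=\varepsilon\rho^{|w|}f_t(1-f_t)\ge c\rho^{|w|}.$$

Take the first $N_w=\lceil M_1\rho^{-2|w|}\rceil$ such times, and let $\hat\zeta_w\in[-1,1]$ minimize $|\sum_t(\mathbf 1\{X_t=1\}-f_t(\cdot))|$. If there are fewer such times, put $\hat\zeta_w=0$. At the true value, the sum is a stopped martingale $Y$ with $\mathbb EY^2\le N_w/4$. When all $N_w$ times occur,
$$|\hat\zeta_w-\zeta_w|\le\frac{2|Y|}{c\rho^{|w|}N_w}.$$
By Chebyshev's inequality, a large constant $M_1$ makes the right side exceed $1/64$ with probability at most $1/8$.

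By (9), $np(w)\ge\frac M2\rho^{-2|w|}$ for every $\zeta$. Cut $X_1^{n-1}$ into $\lceil3/c_1\rceil$ equal blocks, and apply Lemma 11 to each in turn. If $M$ is large enough, then $N_w$ times occur with probability at least $1-e^{-3}>7/8$. So each estimate is within $1/64$ of the truth with probability at least $3/4$.

Let $G_\zeta$ be the set of sequences for which at least half of the estimates are this accurate. By Markov's inequality, $P(G_\zeta)\ge1/2$. A fixed sequence lies in $G_\zeta$ with probability, over $\zeta$, at most $2^{|\mathcal A|}64^{-|\mathcal A|/2}=4^{-|\mathcal A|}$. Hence $Q_n(G_\zeta)\le2^{-|\mathcal A|}$, except on a set of $\zeta$ of probability at most $2^{-|\mathcal A|}$. Outside that set, the data processing inequality gives
$$R_n\ge P(G_\zeta)\ln\frac1{Q_n(G_\zeta)}-\ln2\ge\Big(\frac{|\mathcal A|}2-1\Big)\ln2.$$
Since $|\mathcal A|\ge n^\alpha$ for large $n$, the exceptional probabilities are summable. The Borel–Cantelli lemma completes the proof. ∎

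## 5. The Price of Decomposing Only One Side

The main result of this section is Theorem 17, a lower bound for the following schemes.

**Definition 13** *Fix numbers $\kappa_1,\kappa_2,\ldots\in[0,1]$. A scheme for horizon $n$ is one-sided if one of the following holds.*

*(a) $U$ is flat. The tree $T$, the priors and the estimators are arbitrary.*

*(b) $T$ is flat, and every symbol $\sigma\le n$ has depth at most $n$ in $U$. Moreover, whenever $2i$ and $2i+1$ both have count zero, the estimator divides their joint mass in the proportions $\kappa_i:1-\kappa_i$.*

Case (a) contains DECO and multi-CTW with any zero-order estimator. The last condition in (b) holds for any estimator that spreads the missing mass over unseen symbols in proportion to a fixed distribution. This covers add-constant and Good–Turing rules, including those of Orlitsky et al. (2003), when they are extended to $\Sigma$ in that way. It also holds for the estimator that runs KT at each node of $E$.

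### 5.1 A Set of Hard Contexts

We find many contexts that are costly to split and also costly to leave unsplit. Group the words with $n\chi'(w)\ge1$ by their length $d'$ and by the power of two $m$ with $m\le np'(w)<2m$. Let $\mathcal A$ be a group that maximizes $|\mathcal A|m^\alpha$. For each symbol $b\le\ln^2n$, put
$$\mathcal A_b=\{w'1^{d_0}b:w'\in\mathcal A\}.$$
These words have length $d=d'+d_0+1=O(\ln n)$. Finally, let $J=\lceil m^\alpha\ln^3n\rceil$. All these objects depend only on coefficients of depth less than $d_0$.

**Lemma 14** *For every $\xi$ and all large $n$, we have $|\mathcal A|m^\alpha\ge n^{\gamma-o(1)}$, and both $|\mathcal A|$ and $m$ are at least $n^c$. Every $w\in\mathcal A_b$ uses only symbols up to $n$, and*
$$mn^{-o(1)}\le np(w)\le4m,\qquad\rho^{2d}\ge m^{\alpha-1}n^{-o(1)}.$$

**Proof** There are $O(\ln^2n)$ groups. By (9) and Lemma 6, $|\mathcal A|m^\alpha\ge c\,\Gamma(n/2)/\ln^2n\ge n^{\gamma-o(1)}$. Since $m\le n$, this gives $|\mathcal A|\ge n^c$.

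With $z=(\alpha+\gamma)/2$, we have $|\mathcal A|m^\alpha\le|\mathcal A|m^z\le(2n)^zZ_1(z)^{d'}$. Hence $d'\ge c\ln n$. The condition $n\chi'(w')\ge1$ gives $2m\ge\rho^{-2d'/(1-\alpha)}$. This implies $m\ge n^c$ and the bound on $\rho^{2d}$.

The bounds on $p(w)$ follow from (1), (9) and $p(1^{d_0}b)\ge n^{-o(1)}$. Each symbol $a$ of $w'$ has $Ka^{-1/\alpha}\ge p(w')\ge1/(2n)$, so $a\le n$. ∎

A *question* is a pair of disjoint sets of symbols $A_1\ni1$ and $A_2\ni2$. Its *share* at the past $x$ is $\lambda(x)=g(A_1|x)/g(A_1\cup A_2|x)$.

**Lemma 15** *For typical sources and all large $n$, the following statements hold.*

*(i) For every question and every $b\le\ln^2n$, at least three quarters of the words $w\in\mathcal A_b$ are sensitive. This means that, for all distinct $a,a',a''$ among the five smallest symbols absent from $w$, and for all $x$,*
$$\big|\lambda(x1^{d_0}a''aa'w)-\lambda(x1^{d_0}a''a'aw)\big|\ge c\rho^d.$$

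*(ii) For every question and every $\lambda_0\in[0,1]$, some $b\le\ln^2n$ satisfies $|\lambda(x1^{d_0}b)-\lambda_0|\ge c$ for all $x$.*

*(iii) At least $0.9J$ of the integers $i\in[J,2J)$ satisfy $|g(2i|x)/g(\{2i,2i+1\}|x)-\kappa_i|\ge c$ for all pasts $x$ ending in $1^{d_0}$.*

**Proof** It suffices to treat $x=\mathbf o$. By (M), changing $x$ has an effect of $O(\rho^{d+d_0})$ in (i), and of $O(\rho^{d_0})$ in (ii) and (iii).

It also suffices to treat the at most $3^{d_0}$ questions contained in $\{1,\dots,d_0\}$. To see this, note that the larger symbols have total mass $o(1)$. Between the two pasts in (i), the mass of any set of them changes by $o(\rho^d)$, while the mass of any other set changes by $O(\rho^d)$. The masses of $A_1$ and $A_2$ are at least $c$, and on that range the share has a bounded Lipschitz gradient. Truncating a question therefore changes the difference in (i) by $o(\rho^d)$, and the share in (ii) by $o(1)$.

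(i) Condition on all coefficients of depth at most $d$. The first share has derivative at least $c\rho^d$ in $\xi(a'w,1)$, and the second does not involve this coefficient. There are 60 triples, so for a small enough threshold each word is sensitive with probability at least $0.9$. Different words involve disjoint sets of the remaining coefficients. By Hoeffding's inequality, (i) fails with probability at most $3^{d_0}(\ln^2n)e^{-c|\mathcal A|}$.

(ii) Condition on all coefficients except the $\xi(b,1)$. The shares $\lambda(\mathbf ob)$ are then independent and have bounded densities. For small $c$, the probability that they all lie within $2c$ of $\lambda(\mathbf o1)$ is at most $2^{2-\ln^2n}$. Otherwise two of them are $2c$ apart, and one of these is at least $c$ from $\lambda_0$. We take a union bound over the $3^{d_0}$ questions.

(iii) Condition on all coefficients except those of depth zero that belong to even symbols. The events for different $i$ are independent. For small $c$, each has probability at least $0.95$. So a given integer $J$ fails with probability at most $e^{-cJ}$.

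The failure probabilities are summable, over $n$ in (i) and (ii) and over $J$ in (iii). The Borel–Cantelli lemma applies. ∎

### 5.2 The Gap

Fix a source satisfying Lemma 15 and a one-sided scheme. Let $v$ be the lowest common ancestor of the symbols $1$ and $2$ in $T$. The children of $v$ that contain them form a question $(A_1,A_2)$. In case (a), let $\lambda_0$ be the share that $e_v$ predicts from zero counts, and choose $b$ by Lemma 15(ii). In case (b), take $b=1$.

A pruning *pools* $w\in\mathcal A_b$ if one of its cells contains $[w]$. Otherwise it *splits* $w$. Its *trace* $\tau$ records, for each $w$, either the pooling cell or the fact that $w$ is split. The cell $[w]$ has at most $dn$ proper ancestors, so there are at most $\exp(C|\mathcal A|\ln n)$ traces.

Let $Q_\tau$ be the predictor obtained by conditioning the prior at $v$ on the trace $\tau$. Then $Q\le\max_\tau Q_\tau$. If mass escapes along an infinite branch below $A_1$ or $A_2$, we give it to the symbol $1$ or $2$ respectively. This only increases $Q_\tau$.

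Let $q$ be the prediction of $Q_\tau$ at time $t$, let $x$ be the past, and put
$$H_t^2=\sum_\sigma\big(\sqrt{g(\sigma|x)}-\sqrt{q(\sigma)}\big)^2.$$
Suppose that $g(\cdot|x)$ and $q$ divide their masses on two disjoint sets with shares $\lambda$ and $\lambda'$. Then the union $A$ of these sets contributes to $H_t^2$ at least
$$g(A|x)(\lambda-\lambda')^2.\tag{10}$$
Indeed, merging each set into one point only reduces the contribution. What remains is at least the squared distance from a point in the plane to a line through the origin, and $|\cos^2\phi-\cos^2\phi'|\le|\sin(\phi-\phi')|$. If $q(A)=0$, the bound holds with any $\lambda'\in[0,1]$.

For a history $X_1^t$, let $\mathcal N_w$ be the set of symbols $a$ such that $aw$ or $wa$ occurs in $\mathbf oX_1^t$. Call the history *sparse* if $\sum_{w\in\mathcal A_{b'}}|\mathcal N_w|\le|\mathcal A|J/8$ for every $b'\le\ln^2n$. Prefixes of a sparse history are sparse. By (4) and Lemma 14, at time $n$ we have
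$$\mathbb E|\mathcal N_w|\le d+1+2\sum_a\min\{1,4Kma^{-1/\alpha}\}\le Cm^\alpha.$$
By Markov's inequality, the event $G$ that $X_1^n$ is sparse has probability $1-O(1/\ln n)$.

**Lemma 16** *Let $\Lambda=d+d_0+4$. If $X_1^t$ is sparse, then*
$$\mathbb E\big[H_{t+\Lambda}^2\mid X_1^t\big]\ge\delta,\qquad\text{where }\delta=|\mathcal A|\,m^\alpha n^{-1-o(1)}$$
*does not depend on the scheme, the trace or the history.*

**Proof** At least half of the words $w\in\mathcal A_b$ are sensitive and have $|\mathcal N_w|\le J/2$. For each of them we exhibit continuations of length $\Lambda-1$ that end in $w$ and contribute at least $m^\alpha n^{-1-o(1)}$ to the expectation. Continuations for different words are disjoint events.

*Suppose that $w$ is pooled*, in the cell $(V,s)$. Then $s$ is a suffix of $w$. Among the five smallest symbols absent from $w$, choose $a,a',a''$ that are all inside $V$ or all outside it. Consider the continuations
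$$1^{d_0}a''aa'w\qquad\text{and}\qquad1^{d_0}a''a'aw.$$

We claim that they produce the same counts in $(V,s)$. First take the three pasts that end at the displayed symbols $a'',a,a'$. If $s$ is nonempty, none of them lies in the cell. If $s$ is empty, either none does, or all do and they contribute the same multiset of next symbols.

Next take a past that ends after $i\ge1$ symbols of $w$. If $|s|<i$, its membership depends only on $w$. If $|s|=i$, it depends in addition on whether $a$ or $a'$ lies in $V$, and the two answers agree. If $|s|>i$, it is outside the cell in both continuations, because $s$ contains neither $a$ nor $a'$. This proves the claim.

The predicted share is therefore the same after both continuations. By sensitivity and (10), one of them has $H_{t+\Lambda}^2\ge c\rho^{2d}$. The three symbols are at most $d+5$, so each continuation has probability at least $p(w)n^{-o(1)}$. Lemma 14 gives the required contribution.

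*Suppose that $w$ is split, in case (a).* Consider the continuations $1^{d_0+2}aw$, where $a\in[J,2J)$ is neither in $\mathcal N_w$ nor among the last $d$ symbols of the history. There are at least $J/4$ choices of $a$, and each produces the first occurrence of $aw$.

In every pruning with trace $\tau$, the current cell lies within $[aw]$, so its counts are zero. The predicted share is thus $\lambda_0$. By the choice of $b$ and (10), $H_{t+\Lambda}^2\ge c$. These continuations have total probability at least
$$J^{1-1/\alpha}p(w)n^{-o(1)}\ge m^\alpha n^{-1-o(1)}.$$

*Suppose that $w$ is split, in case (b).* Consider the continuation $1^{d_0+3}w$, which has probability at least $p(w)n^{-o(1)}$. At its end, at most $J/2+\Lambda$ different symbols have followed $w$. So at least $J/4$ of the pairs in Lemma 15(iii) have zero counts in every cell within $[w]$.

Every pruning with trace $\tau$ gives such a pair the share $\kappa_i$, and hence so does their mixture. Summing (10) over these pairs gives $H_{t+\Lambda}^2\ge cJ^{1-1/\alpha}$. The contribution is again as required. ∎

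**Theorem 17** *Typical sources $g$ have the following property. Let $\mathcal F_n$ be any nonempty family of at most $\exp(n^{\alpha+o(1)})$ one-sided schemes. The family may depend on $g$, although the numbers $\kappa_i$ are fixed in advance. Then for every $\eta>0$,*
$$P\Big(\min_{Q\in\mathcal F_n}\ln\frac{P(X_1^n)}{Q(X_1^n)}\ge n^{\gamma(g)-\eta}\Big)\longrightarrow1.$$
*In particular, every sequence of one-sided schemes has redundancy at least $n^{\gamma(g)-o(1)}$.*

**Proof** Fix a scheme and a trace, and let $S=\sum_{t\le n}H_t^2$. At each step, $\sum_\sigma\sqrt{g(\sigma|x)q(\sigma)}\le1-H_t^2/2$. Therefore
$$\mathbb E\big[(Q_\tau/P)^{1/2}e^{S/2}\big]\le1.$$

Cut time into blocks of length $\Lambda$, and let $\Delta=\delta\lfloor n/\Lambda\rfloor$. For $0\le u\le2$ we have $e^{-u/2}\le1-u/4$. Applying Lemma 16 to the blocks in turn gives
$$\mathbb E\big[e^{-S/2}\mathbf 1_G\big]\le e^{-\Delta/4}.$$
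By the Cauchy–Schwarz inequality,
$$\mathbb E\big[(Q_\tau/P)^{1/4}\mathbf 1_G\big]\le e^{-\Delta/8}.$$
So the probability that $G$ holds and $Q_\tau/P\ge e^{-\Delta/4}$ is at most $e^{-\Delta/16}$.

By Lemma 14, $\Delta\ge n^{\gamma-o(1)}$ and $\Delta\ge|\mathcal A|n^c$. The number of pairs of a scheme and a trace is thus at most
$$\exp\big(n^{\alpha+o(1)}+C|\mathcal A|\ln n\big)=e^{o(\Delta)}.$$
A union bound, together with $P(G)\to1$, proves the first claim. The second follows because the negative part of $\ln(P/Q)$ has mean at most one. ∎

**Remark 18** *The theorem covers a decomposition tree chosen in hindsight, even if its description is free. With probability tending to one, $X_1^n$ contains at most $n^\alpha\ln n$ distinct symbols, all below $n^C$. There are $\exp(n^{\alpha+o(1)})$ binary trees on such sets. Each extends to $\Sigma$ by adding a root that gives it all the mass. So DECO with the empirical Huffman tree, or with the best tree for the observed sequence, has point-wise redundancy at least $n^{\gamma-\eta}$ with probability tending to one.*

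### 5.3 The Exponent $\gamma$ Is Exact

**Proposition 19** *With CTW priors, each of the following schemes has redundancy at most $Cn^\gamma\ln^4n$ on every $(\alpha,\rho)$-source, for $n\ge2$:*

- *DECO with $T=E$ and KT estimators;*
- *the schemes with $T$ flat, with $U$ flat or equal to $E$, and with the estimator that runs KT at each node of $E$.*

**Proof** We may assume that $n$ is large. Let $W=\{w:n\chi(w)\ge1\}$, $m_u=np(u)$ and $f(m)=\min\{m,m^\alpha\}$. We compare with the source that predicts $g(\cdot|\mathbf ou)$ in the cell $[u]$, for each $u\in\partial W$. The first $L$ steps add only $O(\ln^3n)$ to the bounds below, so we ignore them.

For $u\in\partial W$ we have $\rho^{2|u|}<m_u^{\alpha-1}$. The comparison source therefore loses at most $C\sum_{\partial W}m_u\rho^{2|u|}\le C\sum_{\partial W}f(m_u)$.

Each scheme loses a further $C\ln n$ at most for every $u\in W\cup\partial W$ and every node of $E$ visited in context $u$. For a given $u$, the expected number of these nodes is at most
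$$\sum_j\min\big\{2^j,\ Cm_u(j+1)2^{j(1-1/\alpha)}\big\}\le Cf(m_u)\ln n.$$
When $U=E$, each visited word $aw$ also costs $O(\ln2a)$ for its intermediate cells.

For $w\in W$ we have $1\le m_w\le n$ and $m_{aw}\le Km_wa^{-1/\alpha}$. So both $\sum_af(m_{aw})$ and $\sum_a\ln(2a)\min\{1,m_{aw}\}$ are at most $Cm_w^\alpha\ln n$. The total is at most $C\,\Gamma(n)\ln^3n$, and Lemma 6 applies. ∎

**Remark 20** *Perturbation changes $\Psi$ by at most $2\varepsilon/(1-\rho)$, so for small $\varepsilon$ the exponents are close to those of $g_0$. For the memoryless base $g_0(\sigma)\propto\sigma^{-2}$ and $\rho=1/2$, they are $\beta\approx0.67$ and $\gamma\approx0.73$.*

*The gap can be larger. Let $g_0$ mix the uniform distribution on $k\ge2$ symbols with a Zipf law of vanishing weight, and take $r=\frac{1-\alpha}\alpha\ln k$. Then $\Psi(z)\to(1-z)\ln k$ for $z>\alpha$, so $\beta\to\alpha$ and $\gamma\to2\alpha/(1+\alpha)$. One-sided schemes then need nearly $N^{1+\alpha}$ symbols to reach the per-symbol redundancy that BIDECO reaches with $N$.*

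## 6. Related Work

Binary decomposition for CTW originates with Tjalkens et al. (1994) and was developed by Volf (2002). Running CTW on the bits of the context is also an old idea, and we claim no novelty for it. Ryabko and Astola (2005) placed estimators on the tree of a prefix code to handle infinite alphabets. Ristad and Thomas (1995) and Pereira and Singer (1999) studied other ways to refine a context for only some symbols. The analysis of Begleiter and El-Yaniv (2006) concerns finite alphabets and bounded-order sources. We know of no earlier proof that decomposition improves a redundancy exponent regardless of the zero-order estimator.

For memoryless sources under a power-law envelope, the minimax redundancy has order $n^\alpha$ (Boucheron et al., 2009; Acharya et al., 2014). Ben-Hamou et al. (2016) adapt to an unknown envelope within a factor of $\ln\ln n$. Hutter (2021) and Feder et al. (2026) derive learning curves for independent Zipf data from the rate at which new symbols appear. Since $\beta>\alpha$, that rate no longer determines the redundancy once generic fading memory is present.

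For binary sources with continuity rate $2^{-ad}$, Wu et al. (2018) obtain the minimax rate $n^{1/(2a+1)}$ up to logarithmic factors. Our equation for $\beta$ gives the same exponent when $\Psi(z)=(1-z)\ln2$. To our knowledge, matching rates were not previously known when both the alphabet and the memory are infinite.

Several of our tools have classical origins. The function $\Psi$ is a pressure function (Mauldin and Urbański, 2001), and Lemma 5 is an elementary relative of the renewal theorems of Lalley (1989). Lower bounds that hold for almost every source follow Rissanen (1984) and Merhav and Feder (1995). Passing parameters down a context tree is standard in hierarchical language models (Teh, 2006). Using tree structure to remove a logarithmic factor is familiar from Cohen et al. (2001).

## 7. Concluding Remarks

For typical Zipf sources with exponentially fading memory, the optimal redundancy is of order $n^\beta$, and one algorithm attains it without tuning. Optimizing the decomposition tree of DECO cannot reach this rate, and neither can replacing its zero-order estimator. A fixed tree with the ordinary KT estimator reaches it up to a logarithm, provided that the tree is applied to both sides.

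The results concern expected redundancy, and the algorithms use the approximate frequency order of the symbols. Condition (Z) allows a context to change a symbol's probability only by a bounded factor, which natural language violates. It would be valuable to find the exponent without that restriction.

Two algorithmic questions also remain. Theorem 17 does not cover methods that blend counts across orders, such as PPM and Kneser–Ney smoothing, and we do not know their exponents. We also do not know whether $O(n^\beta)$ redundancy can be achieved in polylogarithmic time per symbol.
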